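# How Much Dependence Does Variational Inference Need? Exact Exponents for Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variational inference enlarges the mean-field family by keeping some dependence among the latent variables. We determine what this dependence is worth in a generic Stochastic Blockmodel with $n$ nodes and degrees of order $d$, where $d\to\infty$ and $d=O(\log n)$. For each standard family we compute an exponent $E$ such that the smallest KL divergence to the label posterior is $n e^{-(E+o(1))d}$ below the threshold $Ed=\log n$, and vanishes above it. The mean-field exponent is twice that of exact recovery. Blocks chosen without looking at the graph, even two blocks of size $n/2$, do not improve it. Blocks of size $k$ chosen from the graph give a strictly increasing but bounded sequence of exponents. Forests beat every bounded block size and are as good as blocks of size $o(n)$. One algorithm attains all these exponents in nearly linear time after spectral initialization. For two symmetric communities, well-chosen pairs reproduce the whole posterior at one third of the signal needed for exact recovery, whereas mean-field and random pairs need one half.

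## 1 Introduction

Variational inference (VI) replaces a posterior by the closest member of a tractable family, found by maximizing the evidence lower bound (ELBO) [1, 2]. Mean-field VI (MFVI) uses product distributions. The usual remedy for its errors is to keep the dependence inside small blocks or along a tree [3, 4, 5]. A larger family can only raise the ELBO, but this does not tell us which structure to keep or how much it gains.

Most theory concerns the mean-field family. General bounds on its error require weak interactions [6, 7]. Richer families obey lower bounds on worst-case models built from disjoint copies of a small example [8]. In statistical models, MFVI can report structure that the data do not support [9], and a fixed grouping of edge-level variables improves on it for mixed membership networks [10].

The Stochastic Blockmodel (SBM) [11] is the main test case for VI on networks. Exact recovery of its labels has a sharp threshold at logarithmic degree [12, 13], governed by the Chernoff–Hellinger divergence $I$ [14]. Variational parameter estimates are consistent and asymptotically normal on sufficiently dense graphs [15, 16]. Warm-started MFVI attains the optimal misclassification exponent [17, 18], although random starts can fail [19].

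Yin, Wang and Sarkar [20] asked for a quantitative account of added dependence in this model. They joined the nodes in random pairs, and proved that the resulting algorithm, VIPS, recovers two communities from random starts. Their graphs are dense enough that the posterior is essentially a point mass, which every family contains. Below the exact recovery threshold, the posterior carries real uncertainty and the choice of family can matter. To our knowledge, the approximation error in this regime has not been determined for any structured family. The bounds of [6, 7] are vacuous there, since the interaction matrix has squared Frobenius norm of order $nd$.

We find the exact exponent of this error for mean-field, block, bounded-degree, tree and general sparse families, with any fixed number of possibly unbalanced communities. At logarithmic degree this gives an infinite sequence of sharp thresholds below that of exact recovery. Above its threshold, a family reproduces the joint posterior of all $n$ labels in total variation. Below it, every member of the family is asymptotically singular to the posterior.

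One might guess that blocks of size $k$ fail only when $k+1$ ambiguous nodes are connected, which would give the exponent $(k+1)I$. For symmetric communities this is right for $k\le 2$ and wrong for every $k\ge3$. The true obstruction is a star with one ambiguous center and $k$ only slightly ambiguous leaves. As a result the block exponents saturate, and a forest does better than all of them.

Section 2 sets up the families and the algorithm. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their scope. Complete proofs are in the Appendix.

## 2 Preliminaries and Proposed Work

### 2.1 Preliminaries

Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric $K\times K$ matrix $B$ with positive entries and distinct rows. The labels $z_1,\dots,z_n$ are i.i.d. from $\pi$. Given $z$, edges appear independently with probabilities $\rho B_{z_iz_j}$, where
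$$\rho=d/n,\qquad d\to\infty,\qquad d=O(\log n).$$
The parameters are known. We write $A$ for the adjacency matrix and $G$ for the graph, and we identify graphs with their edge sets. Our lower bounds need the edges to create interaction between labels.

**Assumption 1.** Either every $2\times2$ minor of $B$ is nonzero, or $\pi$ is uniform and $B$ has diagonal entries $p$ and off-diagonal entries $q\ne p$ (the planted partition model).

For a labeling $\sigma\in[K]^n$, let $N=N(\sigma)\in\mathbb R^K$ be its vector of class sizes. The posterior is
$$\Pi(\sigma)\propto\exp\Big\{\sum_i h_{\sigma_i}+\sum_{ij\in G}\Theta_{\sigma_i\sigma_j}-\tfrac12N^T\Lambda N\Big\},\tag{1}$$
where $\Theta_{ab}=\log\frac{B_{ab}}{1-\rho B_{ab}}$, $\Lambda_{ab}=-\log(1-\rho B_{ab})$ and $h_a=\log\pi_a+\Lambda_{aa}/2$.

Let $\mathfrak G$ be the group of label permutations that preserve $(\pi,B)$. The posterior is $\mathfrak G$-invariant, and we do not penalize an approximation for choosing names for the classes. We therefore let $\bar Q$ be the average of $Q$ over $\mathfrak G$ and measure error by
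$$\Delta(Q)=\mathrm{KL}(\bar Q\,\|\,\Pi).$$
This is the gap in the ELBO $\mathcal L$, up to a constant:
$$\Delta(Q)\le \mathrm{KL}(Q\|\Pi)=\log P(A)-\mathcal L(Q)\le\Delta(Q)+\log|\mathfrak G|.\tag{2}$$

A distribution has *dependency graph* $H$ if it is a product of nonnegative functions on the cliques of $H$. We study five kinds of families.

- $\mathcal B_k$: products over any partition into blocks of size at most $k$. MFVI is $\mathcal B_1$.
- $\mathcal D_k$: any dependency graph of maximum degree at most $k-1$. This contains $\mathcal B_k$.
- $\mathcal F$: any dependency graph that is a forest.
- $\mathcal S$: any dependency graph with at most $\eta_0nd$ edges, where $\eta_0=\frac18(\min_a\pi_a)^2\min_{a,b}B_{ab}$. For large $n$ this includes all graphs of bounded treewidth.
- $\mathcal O$: products over one given partition, chosen independently of $(A,z)$, whose blocks have size at most $(1-\eta)n$ for a fixed $\eta>0$. The random pairing of [20] is an example.

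In the first four, the structure is optimized together with the distribution and may depend on the data in any way.

### 2.2 Variational inference with adaptive structure (VIAS)

Define the local posterior and the *uncertainty* of node $i$ at a labeling $\sigma$ by
$$\psi_i(a\mid\sigma)=\Pi(\text{node } i \text{ has label } a\mid\sigma_{-i}),\qquad v_i(\sigma)=1-\psi_i(\sigma_i\mid\sigma).$$
Given a reference labeling $\tau$ and a subgraph $H\subset G$, we keep the interactions on $H$ and linearize the other edge terms around $\tau$. We linearize the quadratic term around a global parameter $\xi\in\mathbb R^K$. This gives
$$Q_\xi(\sigma)\propto\exp\Big\{\sum_i(h-\Lambda\xi)_{\sigma_i}+\sum_{ij\in H}\Theta_{\sigma_i\sigma_j}+\sum_{ij\in G\setminus H}(\Theta_{\sigma_i\tau_j}+\Theta_{\tau_i\sigma_j})\Big\},\tag{3}$$
which has dependency graph $H$. Choosing blocks by a graph cut goes back to [4], and choosing trees by edge weights to [5]. Here the appropriate weight of an edge turns out to be $v_iv_j$. The constant $\mu$ below is defined in (5).

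**Algorithm 1 (VIAS).** *Input:* $A$, the parameters, and an initial labeling $\tau$.

1. Repeat $\lceil\log_2n\rceil$ times: set $\tau_i\leftarrow\arg\max_a\psi_i(a\mid\tau)$ for all $i$ simultaneously.
2. Choose $H$ by one of two rules.
   - *Blocks of size $k$.* Start from singletons. Scan the edges of $G$ in decreasing order of $v_i(\tau)v_j(\tau)$, merging the blocks of $i$ and $j$ whenever their union has at most $k$ nodes. Let $H$ consist of the edges of $G$ inside blocks.
   - *Forest.* Let $\mathcal A=\{i:v_i(\tau)>e^{-\mu d+d^{0.9}}\}$, and let $G_{\mathcal A}$ consist of the edges of $G$ that meet $\mathcal A$. Keep each component of $G_{\mathcal A}$ that is a tree with at most $d^3$ nodes, at most $\sqrt d$ of them in $\mathcal A$.
3. Set $\xi=N(\tau)$, and repeat $\lceil\log_2n\rceil$ times: $\xi\leftarrow\mathbb E_{Q_\xi}N$.

*Output:* $\hat Q=Q_\xi$.

**Remark 1.** Call an initial labeling *warm* if it is computed from $A$ and differs from $gz$ at $o_P(n/\sqrt d)$ nodes for some $g\in\mathfrak G$. Such labelings are available in polynomial time. Under our conditions on $(\pi,B,d)$, regularized spectral clustering misclassifies $O(n/d)$ nodes up to a permutation, with probability tending to one [18, Theorem 3.1]. These nodes meet $o_P(nd)$ edges. Renaming the classes to best match their empirical sizes and edge densities to $(\pi,B)$ therefore puts the permutation in $\mathfrak G$.

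## 3 Main results

For labels $a\ne a'$ and $\alpha,\beta\in[0,1]$, put
$$D_{aa'}(\beta)=\sum_b\pi_b\big[(1-\beta)B_{ab}+\beta B_{a'b}-B_{ab}^{1-\beta}B_{a'b}^{\beta}\big],\qquad D(\alpha)=\min_{a\ne a'}\max_{0\le\beta\le\alpha}D_{aa'}(\beta).\tag{4}$$
Then $I=D(1)$ is the Chernoff–Hellinger divergence of [14]. Define
$$\mu=\min_{a\ne a'}\sum_b\pi_b\Big[B_{ab}\log\frac{B_{ab}}{B_{a'b}}-B_{ab}+B_{a'b}\Big],\qquad E_k=I+kD(1/k).\tag{5}$$
Lemma B.1 shows that
$$2I=E_1<E_2<E_3<\cdots,\qquad \lim_{k\to\infty} E_k=I+\mu<2\mu .$$

**Theorem 1 (Exact exponents).** *Under Assumption 1, let the family $\mathcal Q$ and the exponent $E$ be taken from the same row of this table.*

| Family $\mathcal Q$ | Exponent $E$ |
|---|---|
| $\mathcal O$ | $2I$ |
| $\mathcal B_k$ or $\mathcal D_k$, for fixed $k\ge1$ | $E_k$ |
| $\mathcal F$, $\mathcal S$, or $\mathcal B_{k_n}$ with $d^3\le k_n=o(n)$ | $2\mu$ |

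*(i) If $\liminf Ed/\log n>1$, then $\inf_{Q\in\mathcal Q}\Delta(Q)\to0$ in probability.*

*(ii) If $\limsup Ed/\log n<1$, then*
$$\inf_{Q\in\mathcal Q}\Delta(Q)=n\exp\{-(E+o_P(1))d\},$$
*and $\inf_{Q\in\mathcal Q}\mathrm{TV}(\bar Q,\Pi)\to1$ in probability.*

**Remark 2.** In case (i), Pinsker's inequality shows that a near-optimal $Q$ gives every $\mathfrak G$-invariant event its posterior probability, up to a uniform $o_P(1)$. This includes joint credible sets for all the labels. In case (ii), $d$ may grow arbitrarily slowly, and by (2) the same formula holds for $\log P(A)-\sup_{\mathcal Q}\mathcal L$.

*Proof sketch.* The details are in Appendix B. Leaving an edge $ij$ out of $H$ costs about $v_iv_j$, and $\mathbb E v_i^\alpha\approx e^{-dD(\alpha)}$. An edge rejected by the block rule is the lightest edge of some tree $T\subset G$ with $k$ edges. Its cost is at most the geometric mean of the edge weights of $T$, namely $\prod_{u}v_u^{\deg_T(u)/k}$. This has exponent $\sum_uD(\deg_T(u)/k)$. By concavity the exponent is smallest for the star, where it equals $E_k$.

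A typical node of the least certain class has $v_i\approx e^{-\mu d}$. The edges at nodes with larger uncertainty almost form a forest, and each remaining edge costs at most about $e^{-2\mu d}$.

For the converse, take an induced matching of omitted edges and condition on all other labels. The posterior becomes nearly a product over the edges, while $Q$ separates the two ends of each edge. Their Hellinger affinity is then bounded by a product of top singular values, one for each edge. It remains to show that every allowed structure omits enough weight, outside an event of exponentially small probability. We prove this at the true labels, and transfer it to posterior samples because the two have the same joint law with $A$. ∎

The next corollary treats the model and the family of [20].

**Corollary 1 (Random and adaptive pairs).** *Consider the planted partition model with $K=2$ and $d=\log n$, so that $I=(\sqrt p-\sqrt q)^2/2$ and exact recovery has threshold $I=1$. For MFVI and for randomly chosen pairs, $\inf_Q\mathrm{TV}(\bar Q,\Pi)$ tends in probability to $0$ if $I>1/2$ and to $1$ if $I<1/2$. For pairs chosen from the graph, the same holds with $1/3$ in place of $1/2$.*

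The benefit of random pairs in [20] concerns the path of the algorithm. Corollary 1 shows that they do not move the approximation threshold, while the same number of well-chosen pairs does.

Mixtures are another common way to enrich a family. Even very large ones leave the exponent unchanged.

**Proposition 1 (Mixtures).** *For every fixed $\epsilon>0$, Theorem 1(ii) remains true when $\mathcal Q$ is replaced by all mixtures of at most $\exp\{ne^{-(E+\epsilon)d}\}$ of its members.*

Finally, none of the exponents requires a search over structures or a global maximization of the ELBO.

**Theorem 2 (VIAS attains the exponents).** *Run Algorithm 1 from a warm start. Let $E=E_k$ for the block rule and $E=2\mu$ for the forest rule. For every $\epsilon>0$, with probability tending to one,*
$$\Delta(\hat Q)\le ne^{-(E-\epsilon)d}+\epsilon .$$
*The algorithm uses $O((n+|G|)\log n)$ arithmetic operations and no sample splitting. Assumption 1 is not needed.*

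## 4 Examples

In the planted partition model with $K$ classes, $\mu=(p-q)\log(p/q)/K$ and
$$D(\alpha)=\frac{(p^\alpha-q^\alpha)(p^{1-\alpha}-q^{1-\alpha})}{K}\quad\text{for }\alpha\le\tfrac12 ,$$
while $D(\alpha)=I$ for $\alpha\ge\frac12$. Take $d=\log n$. The table gives the value of $I$ above which each family reproduces the posterior. The entries are evaluations of (5), not simulations, and they do not depend on $K$.

| | MFVI, fixed blocks | $k=2$ | $k=3$ | $k=4$ | limit in $k$ | forests |
|---|---|---|---|---|---|---|
| $p/q\to1$ | $1/2$ | $1/3$ | $3/11$ | $1/4$ | $1/5$ | $1/8$ |
| $p/q=4$ | $1/2$ | $1/3$ | $0.272$ | $0.248$ | $0.194$ | $0.120$ |

In the first row the threshold is $k/(5k-4)$ for all $k\ge2$. For a concrete case, let $p/q=4$ and $I=0.15$. MFVI then loses $n^{0.7+o(1)}$ nats of ELBO, and every bounded block size loses more than $n^{0.22}$. A forest has $\Delta\to0$.

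For general $(\pi,B)$, the exponent of adaptive pairs combines two different divergences:
$$E_2=I+\min_{a\ne a'}\sum_b\pi_b\big(\sqrt{B_{ab}}-\sqrt{B_{a'b}}\big)^2 .$$

## 5 Discussion and Generalizations

The placement of dependence matters more than its amount. Two fixed blocks of size $n/2$ have exponentially many parameters and the mean-field exponent. A forest has $O(n)$ parameters, and its exponent equals that of all dependency graphs with up to $\eta_0nd$ edges. Its advantage over bounded blocks is that it can attach an ambiguous node to all of its neighbors.

Our results assume known parameters, and the algorithm uses a warm start. We have not optimized the $o(d)$ terms, so the bounds say little at moderate degree. The critical windows $Ed\sim\log n$, unbounded block sizes below $d^3$, and bounded degrees near the detection threshold remain open. In dense graphs with weak contrast each edge carries a vanishing interaction, and we expect different exponents there.

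## Appendix A: Detailed Derivation of the Variational Identities

The likelihood is $\rho^{|G|}\exp\{\sum_{ij\in G}\Theta_{\sigma_i\sigma_j}-\sum_{i<j}\Lambda_{\sigma_i\sigma_j}\}$, and $\sum_{i<j}\Lambda_{\sigma_i\sigma_j}=\frac12N^T\Lambda N-\frac12\sum_i\Lambda_{\sigma_i\sigma_i}$. This gives (1). Note that $\Theta_{ab}=\log B_{ab}+O(\rho)$ and $\Lambda_{ab}=\rho B_{ab}+O(\rho^2)$.

Comparing (1) with (3) gives $\Pi\propto Q_\xi\,e^{R_1+R_2}$, where
$$R_1=\sum_{ij\in G\setminus H}(\Theta_{\sigma_i\sigma_j}-\Theta_{\sigma_i\tau_j}-\Theta_{\tau_i\sigma_j}+\Theta_{\tau_i\tau_j}),\qquad R_2=-\tfrac12(N-\xi)^T\Lambda(N-\xi).$$
With $\delta_i=\mathbf 1\{\sigma_i\ne\tau_i\}$, we have
$$|R_1|\le C\sum_{ij\in G\setminus H}\delta_i\delta_j,\qquad |R_2|\le C\rho|N-\xi|^2.\tag{A.1}$$

Let $\mathrm{BC}(Q,Q')=\sum_\sigma\sqrt{Q(\sigma)Q'(\sigma)}$ be the Hellinger affinity. Since $\bar Q/\Pi$ is $\mathfrak G$-invariant,
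$$\mathrm{KL}(Q\|\Pi)-\Delta(Q)=\mathrm{KL}(Q\|\bar Q)=\log|\mathfrak G|-\mathbb E_Q\log\Big(1+\sum_{g\ne\mathrm{id}}\frac{Q(g\sigma)}{Q(\sigma)}\Big).$$
This proves (2). Using $\log(1+y)\le\sqrt y$, it also gives
$$\Delta(Q)\le\mathrm{KL}(Q\|\Pi)-\log|\mathfrak G|+\sum_{g\ne\mathrm{id}}\mathrm{BC}(Q,Q\circ g).\tag{A.2}$$

## Appendix B: Proofs of Main Results

Positive constants $c,C$ do not depend on $n$ and may change from line to line. We take $n$ large, and "w.h.p." means with probability tending to one. A quantity is *negligible* if it is $O_P(ne^{-Ld})$ for every fixed $L$.

Call $z$ *balanced* if $|N(z)-n\pi|\le n/d^2$. This fails with probability at most $Ce^{-cn/d^4}$. Estimates on the graph are made conditionally on a balanced $z$. We also use the unconditional *Nishimori identity* [21]: if $\sigma\sim\Pi$, then $(A,\sigma)$ has the same law as $(A,z)$.

We record three elementary facts. If $\sigma$ and $\sigma'$ differ at $s$ nodes, of which $m$ are neighbors of $i$, then (1) gives
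$$\psi_i(a\mid\sigma)\le e^{C(m+\rho s)}\psi_i(a\mid\sigma').\tag{B.1}$$
Since any two nodes have a bounded interaction,
$$\Pi(i,j\text{ have labels }a,b\mid\sigma_{-ij})\le C\psi_i(a\mid\sigma)\psi_j(b\mid\sigma).\tag{B.2}$$
If $P(|Y|>y)\le2e^{-cd^2y^2/n}$ for all $y\le y_0$, then integrating the tail gives
$$\mathbb E\big[(e^{C\rho Y^2}-1)\mathbf 1\{|Y|\le y_0\}\big]=O(1/d).\tag{B.3}$$

### B.1 The uncertainty of one node

For $x\in[0,\infty)^K$, let
$$\kappa_a(x)=\sum_b\Big[x_b\log\frac{x_b}{\pi_bB_{ab}}-x_b+\pi_bB_{ab}\Big].$$
This is convex and nonnegative, and it vanishes only at $x^a=(\pi_bB_{ab})_b$. Let $\kappa_{(1)}(x)\le\kappa_{(2)}(x)$ be the two smallest of the $K$ values. Note that $\mu=\min_{a\ne a'}\kappa_{a'}(x^a)$.

**Lemma B.1.** *We have*
$$D(\alpha)=\min_{a\ne a'}\min_x\big[\kappa_a+\alpha(\kappa_{a'}-\kappa_a)^+\big](x)=\min_x\big[(1-\alpha)\kappa_{(1)}+\alpha\kappa_{(2)}\big](x).$$
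*The function $D$ is concave, and $D(\alpha)/\alpha$ is strictly decreasing with limit $\mu$ at $0$.*

*Proof.* Minimizing coordinatewise gives $D_{aa'}(\beta)=\min_x[(1-\beta)\kappa_a+\beta\kappa_{a'}]$. The bracket is convex and coercive in $x$ and affine in $\beta$, so the minimax theorem gives the first formula. For fixed $x$, the best ordered pair $(a,a')$ consists of the two labels with the smallest values. This gives the second formula, which shows that $D$ is concave.

Each $D_{aa'}$ is strictly concave, vanishes at $0$ and $1$, and has slope $\kappa_{a'}(x^a)$ at $0$. Hence $\alpha^{-1}\max_{\beta\le\alpha}D_{aa'}(\beta)$ strictly decreases from that slope. Now take the minimum over pairs. ∎

Let $V$ be a set of at most $n/d^2$ nodes, which may depend on $z$. The *profile* $x_i^V$ of $i\in V$ has $b$-th coordinate
$$d^{-1}\,\#\{j\notin V: ij\in G,\ z_j=b\}.$$
These profiles are independent of each other and of the edges inside $V$. Call $i$ *regular* if $|x_i^{\{i\}}-x^{z_i}|\le d^{-1/8}$. Put
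$$\tilde v_i^V=\mathbf 1\{\|x_i^V\|_1\le d\}\,\exp\Big\{-d\min_{a\ne z_i}(\kappa_a-\kappa_{z_i})^+(x_i^V)\Big\}.$$

**Lemma B.2 (Profiles).**

1. *For $x\in d^{-1}\mathbb Z_{\ge0}^K$ with $\|x\|_1\le d$, we have $P(x_i^V=x)=e^{-d\kappa_{z_i}(x)+O(\log d)}$.*
2. *If $\deg(i)\le d^2$ and $i$ has $m$ neighbors in $V$, then $\psi_i(a\mid z)=e^{-d(\kappa_a-\kappa_{(1)})(x_i^V)+O(m+1)}$ and $v_i(z)\le e^{C(m+1)}\tilde v_i^V$.*
3. *For $0<\alpha\le1$, we have $\mathbb E(\tilde v_i^V)^\alpha\le e^{-dD(\alpha)+O(\log d)}$.*
4. *A regular node has $\psi_i(a\mid z)=e^{-d\kappa_a(x^{z_i})+O(d^{7/8})}$. If $|V|\le3\sqrt d$, an irregular node $i\in V$ has $|x_i^V-x^{z_i}|>d^{-1/8}/2$, and this event has probability at most $e^{-cd^{3/4}}$.*

*Proof.* The coordinates of $dx_i^V$ are independent binomials with $n\pi_b(1+O(d^{-2}))$ trials. At values up to $d^2$, their probabilities are within a constant factor of Poisson probabilities with means $d\pi_bB_{z_ib}$. Stirling's formula gives part 1.

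With $x=x_i^V$, the log-weight of label $a$ in $\psi_i(\cdot\mid z)$ is $d\sum_b(x_b\log B_{ab}-\pi_bB_{ab})+O(m+1)$. The main term is $-d\kappa_a(x)$ plus a quantity independent of $a$. This gives part 2.

For part 3, sum part 1 over at most $(d^2+1)^K$ points and apply Lemma B.1. Part 4 follows from part 2, the smoothness of $\kappa_a$ near $x^{z_i}$, the bound $|x_i^V-x_i^{\{i\}}|\le|V|/d$, and Chernoff's inequality. ∎

### B.2 Lemmas for the upper bound

Let $S(\sigma)=\{i:\sigma_i\ne z_i\}$. Call $i$ *$\sigma$-calm* if it has at most $d^{3/4}$ neighbors in $S(\sigma)$.

Algorithm 1 commutes with $\mathfrak G$ up to tie-breaking, and our bounds hold uniformly over initial labelings and ties. We may therefore assume that the warm start is close to $z$ itself. From now on, $\tau$ denotes the output of Step 1. The next proof uses the familiar combination of local refinement with the sparsity of small subgraphs; see [22].

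**Lemma B.3 (Refined labels).** *W.h.p. $|S(\tau)|\le ne^{-Id/3}$. There is a set $X$ of negligible size such that every $i\notin X$ is $\tau$-calm, has degree at most $d^2$, and satisfies*
$$v_i(\tau)\le e^{Cd^{3/4}}v_i(z).$$
*For fixed $k$, the number of $k$-edge subtrees of $G$ that meet $X$ is negligible.*

*Proof.* By (B.1), there is $C_1$ such that $\psi_i(\cdot\mid\sigma)\le e^{C_1d^{3/4}}\psi_i(\cdot\mid z)$ whenever $|S(\sigma)|\le n/\sqrt d$ and $i$ is $\sigma$-calm. Let $\Gamma(Y)$ be the set of nodes with more than $d^{3/4}/2$ neighbors in $Y$. Define
$$W=\{i:\deg(i)\le d^2,\ v_i(z)\ge\tfrac12e^{-C_1d^{3/4}}\},\qquad W'=\Gamma(W)\cup\{i:\deg(i)>d^2\}.$$

Suppose $|V|\le d^{3/4}$. By Lemma B.2, a node $i\in V\cap W$ has $\tilde v_i^V\ge e^{-Cd^{3/4}}$, and these events are independent with probabilities at most $e^{-Id/2}$. In particular $\mathbb E|W|\le ne^{-Id/2}$. Taking $V$ to be a node together with $m=\lfloor d^{3/4}/2\rfloor+1$ potential neighbors gives
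$$\mathbb E|W'|\le n(Cde^{-Id/2})^m+n(C/d)^{d^2}.$$
So $|W'|$ is negligible.

Next, w.h.p. every set of $y\le2n/\sqrt d$ nodes spans at most $d^{2/3}y$ edges. Indeed, with $u=y/n$ we have $d^{1/3}u\le Cu^{1/3}$, so the union bound for size $y$ is
$$\big[(e/u)(Cd^{1/3}u)^{d^{2/3}}\big]^y\le u^{d^{2/3}y/5}.$$
These terms sum to $o(1)$. On this event, $|\Gamma(Y)|\le|Y|/2$ whenever $|Y|\le n/\sqrt d$. Otherwise $Y$ and $\lfloor|Y|/2\rfloor+1$ nodes of $\Gamma(Y)$ would span more than $|Y|d^{3/4}/8$ edges on at most $2|Y|$ nodes.

Let $Y_s$ be the set of errors outside $W$ after $s$ rounds. If there are at most $n/\sqrt d$ errors in total, every node outside $W\cup W'\cup\Gamma(Y_s)$ is calm and is labeled correctly in the next round. Hence
$$|Y_{s+1}|\le|W'|+|Y_s|/2 .$$
By induction the total number of errors stays below $n/\sqrt d$. The final set $Y$ has $|Y|<2|W'|+1$, so $|Y|\le2|W'|$. This gives the bound on $|S(\tau)|$.

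Put $X=W'\cup Y\cup\Gamma(Y)$, so that $|X|\le4|W'|$. A node $i\notin X$ is $\tau$-calm, and either $\tau_i=z_i$ or $i\in W$. The bound on $v_i(\tau)$ follows from (B.1) in the first case and from $v_i(\tau)\le1$ in the second.

Finally, let $t_i$ count the $k$-edge subtrees through $i$. Two such trees form a connected graph on at most $2k+1$ nodes, so $\mathbb Et_i^2\le Cd^{2k}$. Therefore $\sum_{i\in X}t_i\le|X|^{1/2}(\sum_it_i^2)^{1/2}$ is negligible. ∎

Posterior samples are also calm almost everywhere, by a Peierls argument.

**Lemma B.4 (Posterior samples).** *Let $\Omega=\{\sigma:|S(\sigma)|\le n/d^5\}$. Then $\Pi(\Omega)=1/|\mathfrak G|-o_P(1)$, and*
$$\sum_i\deg(i)\,\Pi(\sigma\in\Omega,\ i\text{ is not }\sigma\text{-calm})$$
*is negligible.*

*Proof.* By Lemma B.3 and the Nishimori identity, both $z$ and a posterior sample are w.h.p. within distance $ne^{-Id/3}$ of the orbit $\mathfrak G\tau$. So the sets $g\Omega$ carry total mass $1-o_P(1)$. They are disjoint and have equal mass, which proves the first claim.

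Fix $i$, and suppose that $\sigma\in\Omega$ and $i$ is not $\sigma$-calm. Let $T$ be the union of the components of $G[S(\sigma)]$ that contain a neighbor of $i$. Then $G[T\cup\{i\}]$ is connected and $m=|T\setminus\{i\}|>d^{3/4}$. Let $z'$ equal $\sigma$ on $T$ and $z$ elsewhere, and put $L=\Pi(z')/\Pi(z)$.

Let $\sigma'$ be $\sigma$ reset to $z$ on $T$. No edge joins $T$ to $S(\sigma)\setminus T$, so
$$\Pi(\sigma)/\Pi(\sigma')\le Le^{C\rho|T||S(\sigma)|}\le Le^{|T|}.$$
For a given $z'$, the map $\sigma\mapsto\sigma'$ is injective. The total mass of the corresponding $\sigma$ is thus at most $\min(1,Le^{|T|})\le\sqrt L\,e^{|T|}$.

The rows of $B$ are distinct, so each node of $T$ has at least $cn$ pairs to nodes outside $T$ whose edge probabilities under $z$ and $z'$ differ. Each such pair has Hellinger affinity at most $1-c\rho$. The prior ratio is at most $e^{C|T|}$, so $\mathbb E\sqrt L\le e^{-cd|T|}$.

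Under the law tilted by $\sqrt L$, edges remain independent with probabilities at most $C\rho$. By Cayley's formula, $G[T\cup\{i\}]$ is then connected with probability at most $(m+1)^{m-1}(C\rho)^m$. Summing over $z'$ gives
$$\mathbb E\,\Pi(\sigma\in\Omega,\ i\text{ not calm})\le\sum_{m>d^{3/4}}(Cde^{-cd})^m\le e^{-cd^{7/4}} .$$
Cauchy–Schwarz and $\mathbb E\deg(i)^2\le Cd^2$ finish the proof. ∎

**Lemma B.5 (Cost of the omitted edges).** *For either rule, w.h.p.,*
$$\Delta(\hat Q)\le e^{Cd^{3/4}}\sum_{ij\in G\setminus H}v_i(\tau)v_j(\tau)+\text{a negligible term}+o_P(1).$$

*Proof.* For the block rule set $\mathcal A=[n]$. Under both rules:

- each component of $H$ has at most $d^3$ nodes, at most $\sqrt d$ of them in $\mathcal A$;
- every edge of $H$ meets $\mathcal A$;
- $v_i(\tau)\le e^{-\mu d/2}$ for $i\notin\mathcal A$.

*Step 1: moments of $Q_\xi$.* Suppose $|\xi-N(\tau)|\le n/d^5$. Let $f_i$ count the $H$-neighbors $j$ of $i$ with $\delta_j=1$. Under $Q_\xi$, the law of $\sigma_i$ given the other labels is within a factor $e^{C(1+f_i)}$ of $\psi_i(\cdot\mid\tau)$.

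A node $i\notin\mathcal A$ always has $f_i\le\sqrt d$, so $Q_\xi(\delta_i=1\mid\sigma_{-i})\le e^{-\mu d/3}$. The probability that a given component has more than $\sqrt d$ such nodes with $\delta_i=1$ is therefore at most $(d^3e^{-\mu d/3})^{\sqrt d}$. Outside this event, $f_i\le2\sqrt d$ throughout the component. Conditioning on all labels but one or two, we get
$$\mathbb E_{Q_\xi}\delta_i\le e^{C\sqrt d}v_i(\tau)+e^{-cd^{3/2}},\qquad \mathbb E_{Q_\xi}\delta_i\delta_j\le e^{C\sqrt d}v_i(\tau)v_j(\tau)+e^{-cd^{3/2}}.\tag{B.4}$$

By Lemmas B.2 and B.3, w.h.p. $\sum_iv_i(\tau)\le ne^{-Id/2}$. Then $\sum_i\mathbb E_{Q_\xi}\delta_i\le ne^{-Id/3}$. The components are independent under $Q_\xi$, so
$$|\mathbb E_{Q_\xi}N-N(\tau)|\le2ne^{-Id/3},\qquad\operatorname{tr}\operatorname{Cov}_{Q_\xi}(N)\le2d^3ne^{-Id/3}.\tag{B.5}$$
Thus $\xi\mapsto\mathbb E_{Q_\xi}N$ maps the ball $|\xi-N(\tau)|\le n/d^5$ into itself. Its Jacobian $-\operatorname{Cov}_{Q_\xi}(N)\Lambda$ has norm at most $1/2$ there. The final $\xi$ therefore lies in the ball and satisfies $|\xi-\mathbb E_{\hat Q}N|\le1$.

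*Step 2: comparison with the posterior.* Put $\Pi_\Omega=\Pi(\cdot\mid\Omega)$ and $R=R_1+R_2$. Then
$$\mathrm{KL}(\hat Q\|\Pi)=-\log\Pi(\Omega)+\log\mathbb E_{\hat Q}[e^R\mathbf 1_\Omega]-\mathbb E_{\hat Q}R,\qquad \mathbb E_{\Pi_\Omega}e^{-R_1}=\frac{\mathbb E_{\hat Q}[e^{R_2}\mathbf 1_\Omega]}{\mathbb E_{\hat Q}[e^R\mathbf 1_\Omega]}.$$
Applying Jensen's inequality to the second identity gives
$$\mathrm{KL}(\hat Q\|\Pi)\le-\log\Pi(\Omega)+\mathbb E_{\Pi_\Omega}R_1-\mathbb E_{\hat Q}R_1+\log\mathbb E_{\hat Q}[e^{R_2}\mathbf 1_\Omega]-\mathbb E_{\hat Q}R_2.\tag{B.6}$$

The first term is $\log|\mathfrak G|+o_P(1)$ by Lemma B.4. The last is $o(1)$ by (A.1) and (B.5).

For the fourth term, note that $|N-\mathbb E_{\hat Q}N|\le y_0=Cn/d^5$ on $\Omega$. Each $N_a$ is a sum of independent terms bounded by $d^3$. By (B.5) and Bernstein's inequality, $N_a-\mathbb E_{\hat Q}N_a$ satisfies the hypothesis of (B.3). Hence the fourth term is at most $o(1)$.

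The third term is controlled by (A.1) and (B.4).

For the second term, take an edge $ij$ with $i,j\notin X$. Conditioning on $\sigma_{-ij}$ and using (B.1) and (B.2),
$$\Pi(\sigma\in\Omega,\ i\text{ and }j\text{ are }\sigma\text{-calm},\ \delta_i\delta_j=1)\le e^{Cd^{3/4}}v_i(\tau)v_j(\tau).$$
Edges that meet $X$ and events where an endpoint is not calm contribute a negligible amount, by Lemmas B.3 and B.4.

*Step 3: symmetrization.* For $g\ne\mathrm{id}$, at least $cn$ nodes have $g\tau_i\ne\tau_i$. One of them has $\mathbb E_{\hat Q}\delta_i\le Ce^{-Id/3}$. Passing to the event $\{\sigma_i=\tau_i\}$ can only increase affinity, so $\mathrm{BC}(\hat Q,\hat Q\circ g)\le2(\mathbb E_{\hat Q}\delta_i)^{1/2}=o(1)$. Now combine (A.2) with (B.6). ∎

**Lemma B.6 (Weight of the omitted edges).** *With $E$ as in Theorem 2 and any $\epsilon>0$, w.h.p.*
$$\sum_{ij\in G\setminus H}v_i(\tau)v_j(\tau)\le ne^{-(E-\epsilon)d}.$$

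*Proof. Block rule.* When an edge $ij\in G\setminus H$ was scanned, it joined two blocks with more than $k$ nodes in total. Each block was connected by earlier edges. So $ij$ is the last scanned edge of some $k$-edge tree $T\subset G$, and different omitted edges give different trees. The lightest weight is at most the geometric mean, so
$$v_i(\tau)v_j(\tau)\le\prod_{u\in T}v_u(\tau)^{\deg_T(u)/k}.$$

Trees that meet $X$ contribute a negligible amount. For the other trees, $v_u(\tau)\le e^{Cd^{3/4}}\tilde v_u^V$, where $V$ is the node set of $T$. There are at most $Cn^{k+1}$ possible trees. Each is present with probability at most $C\rho^k$, independently of its profiles. By Lemma B.2, the resulting upper bound has expectation at most
$$ne^{o(d)}\max_T\exp\Big\{-d\sum_{u\in T}D\big(\deg_T(u)/k\big)\Big\}.$$

For $k=1$ the sum in the exponent is $E_1$. For $k\ge2$, put $\theta_u=(\deg_T(u)-1)/(k-1)\in[0,1]$. Then $\sum_u\theta_u=1$, and concavity gives
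$$\sum_uD(\deg_T(u)/k)\ge\sum_u\big[\theta_uD(1)+(1-\theta_u)D(1/k)\big]=E_k .$$
Markov's inequality completes this case.

*Forest rule.* The edges outside $G_{\mathcal A}$ have total weight at most $|G|e^{-2\mu d+2d^{0.9}}$. It suffices to show that $|G_{\mathcal A}\setminus H|$ is negligible. By Lemmas B.2 and B.3, every node of $\mathcal A\setminus X$ is irregular.

Call a component of $G_{\mathcal A}-X$ *bad* if it has a cycle or more than $\sqrt d$ nodes of $\mathcal A$. Every other component is a tree with at most $\sqrt d(1+d^2)\le d^3$ nodes.

Let $m=\lfloor\sqrt d\rfloor+1$, and consider a component with at least $m$ nodes of $\mathcal A$. Every edge meets $\mathcal A$, so these nodes are connected by steps of length at most two. Each of them therefore lies in a subtree of $G$ with at most $2m$ nodes, $m$ of them irregular. By part 4 of Lemma B.2, the expected number of nodes in such subtrees is at most
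$$n\sum_{s\le2m}(Cd)^se^{-cmd^{3/4}}\le ne^{-cd^{5/4}}.$$
Degrees outside $X$ are at most $d^2$, so these components contain a negligible number of edges.

Any other bad component has a cycle of length $s\le2\sqrt d$ with at least $s/2$ irregular nodes. The expected number of such cycles is at most $\sum_{s\ge3}(Cd)^se^{-csd^{3/4}/2}=o(1)$.

Finally, an edge of $G_{\mathcal A}\setminus H$ meets $X$, or lies in a bad component, or lies in a component adjacent to $X$ that is not bad. The last kind number at most $d^3$ times the first, which is negligible by Lemma B.3. ∎

### B.3 Lemmas for the lower bound

For an edge $ij$, define
$$\omega_{ij}(\sigma)=\max\ \psi_i(a\mid\sigma)\,\psi_i(a'\mid\sigma)\,\psi_j(b\mid\sigma)\,\psi_j(b'\mid\sigma),$$
where the maximum is over labels with $B_{ab}B_{a'b'}\ne B_{ab'}B_{a'b}$. For $F\subset G$, put $\omega_F=\sum_{ij\in F}\omega_{ij}$.

We say that $Q$ *separates* $F$ if all endpoints of $F$ have degree at most $d^2$ in $G$, and one of the following holds:

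- (a) $Q$ has a dependency graph $H$ disjoint from $F$, in which all endpoints of $F$ have degree at most $d^2$;
- (b) $Q$ is a product over a partition with a bounded number of parts, and every edge of $F$ joins two different parts.

**Lemma B.7 (Affinity bound).** *For every graph $G$ and every $w>0$, if $Q$ separates $F$, then*
$$\mathrm{BC}(Q,\Pi)\le\Pi(\omega_F<w)^{1/2}+2d^7e^{-cw/d^7}.$$

*Proof.* We first split $F$ into matchings. Greedy coloring gives at most $8d^4+1$ matchings that are induced in $G\cup H$ in case (a), and in $G$ in case (b). Give every edge a left and a right end. In case (b), subdivide the matchings according to the part that contains the left end. Then subdivide into pieces of at most $n/d^2$ edges.

This yields at most $d^7$ matchings. For each of them, the vector of left labels and the vector of right labels are independent under $Q$, given all other labels. If $\omega_F(\sigma)\ge w$, then some matching $\mathcal M$ has $\omega_{\mathcal M}(\sigma)\ge w/d^7$. By Cauchy–Schwarz it suffices to prove, for each $\mathcal M$ and $w'>0$, that
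$$\sum_{\sigma:\ \omega_{\mathcal M}(\sigma)\ge w'}\sqrt{Q(\sigma)\Pi(\sigma)}\le2e^{-cw'}.\tag{B.7}$$

Fix labels outside $\mathcal M$ that have positive $Q$-probability and admit a completion $\sigma$ with $\omega_{\mathcal M}(\sigma)\ge w'$. Let $\Pi^\circ$ and $Q^\circ=Q_L\otimes Q_R$ be the conditional laws.

Define $\Pi_\xi$ from $\Pi^\circ$ by replacing $-\frac12N^T\Lambda N$ with $-N^T\Lambda\xi$. Since $\mathcal M$ is induced, $\Pi_\xi$ is a product $\bigotimes_{ij\in\mathcal M}\nu_{ij}$. By Brouwer's theorem, we can choose $\xi$ in the convex hull of the possible values of $N$ so that $\xi=\mathbb E_{\Pi_\xi}N$.

We have $\Pi^\circ=\Pi_\xi e^{R_2}/\mathbb E_{\Pi_\xi}e^{R_2}$. Hoeffding's inequality and (B.3) give $\mathbb E_{\Pi_\xi}e^{2|R_2|}\le2$, and hence also $\mathbb E_{\Pi_\xi}e^{R_2}\ge1/2$. Two applications of Cauchy–Schwarz yield
$$\mathrm{BC}(Q^\circ,\Pi^\circ)\le\sqrt2\,\mathrm{BC}(Q^\circ,\Pi_\xi)^{1/2}\big(\mathbb E_{\Pi_\xi}e^{2R_2}\big)^{1/4}\le2\,\mathrm{BC}(Q^\circ,\Pi_\xi)^{1/2}.$$

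Since $\rho|\xi-N(\sigma)|=o(1)$, we can write $\nu_{ij}(a,b)=f(a)f'(b)e^{\Theta_{ab}}$, where $f$ and $f'$ are within constant factors of $\psi_i(\cdot\mid\sigma)$ and $\psi_j(\cdot\mid\sigma)$. The entrywise square root $\sqrt{\nu_{ij}}$ is a $K\times K$ matrix. Its $2\times2$ minors have squares
$$f(a)f(a')f'(b)f'(b')\big(e^{(\Theta_{ab}+\Theta_{a'b'})/2}-e^{(\Theta_{ab'}+\Theta_{a'b})/2}\big)^2,$$
and one of these is at least $c\,\omega_{ij}(\sigma)$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\sqrt{\nu_{ij}}$. Their squares sum to one, and every $2\times2$ minor is at most $s_1s_2\le s_2$ in absolute value. Thus $s_1^2\le1-c\,\omega_{ij}(\sigma)$. Operator norms multiply under tensor products, so
$$\mathrm{BC}(Q^\circ,\Pi_\xi)=\Big\langle\sqrt{Q_L},\Big(\bigotimes_{ij\in\mathcal M}\sqrt{\nu_{ij}}\Big)\sqrt{Q_R}\Big\rangle\le\prod_{ij\in\mathcal M}\big\|\sqrt{\nu_{ij}}\big\|_{\mathrm{op}}\le e^{-cw'}.$$
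Now sum over the outside labels, weighted by the square root of the product of their two marginal probabilities. These weights sum to at most one, which proves (B.7). ∎

The last lemma shows that no allowed structure can keep all the costly edges.

**Lemma B.8 (Unavoidable edges).** *In the setting of Theorem 1(ii), fix $\epsilon>0$ small enough that $w=ne^{-(E+\epsilon)d}$ is at least a positive power of $n$. To each graph $G$ and each $Q\in\mathcal Q$ one can assign a set $F(G,Q)$ separated by $Q$, so that*
$$P\Big(\inf_{Q\in\mathcal Q}\omega_{F(G,Q)}(z)<w\Big)\le Ce^{-w}.$$

*Proof.* We use Finner's inequality [23]. It states that if nonnegative functions $f_i$ of independent variables are such that each variable enters at most two of them, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$. Suppose each node has an event that depends only on its row of $A$ and has probability at most $\beta$. A union bound then gives
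$$P(\text{at least }m\text{ of these events occur})\le(en\sqrt\beta/m)^m.\tag{B.8}$$
The probability that $z$ is unbalanced is smaller than $e^{-w}$, so we may ignore that event.

**Case 1: $\mathcal B_k$, $\mathcal D_k$ and $\mathcal O$.** For the first two families, let $F$ be the largest set allowed by (a). For $\mathcal O$, put $k=1$, merge the blocks into two parts of size at least $\min(\eta,1/3)n$, and let $F$ be the largest set allowed by (b).

*Choice of profiles.* Let $x^*$ and $y^*$ attain the last minimum in Lemma B.1 for $\alpha=1$ and $\alpha=1/k$ respectively. Let $(a,a')$ be the labels attaining $(\kappa_{(1)},\kappa_{(2)})$ at $x^*$, and let $(b,b')$ be those at $y^*$. By Assumption 1, we may suppose that the corresponding minor of $B$ is nonzero. In the planted partition model this is arranged by permuting the coordinates of $y^*$ so that $(b,b')=(a,a')$. Put
$$\gamma_0=\kappa_a(x^*),\qquad\gamma_1=\kappa_b(y^*),\qquad\theta=(I-\gamma_0)+(\kappa_{b'}(y^*)-\gamma_1)\ge0 .$$
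Then $\gamma_0+k\gamma_1+\theta=E_k$. With $\epsilon'=\epsilon/(k+3)$, set
$$n_0=ne^{-(\gamma_0+\epsilon')d},\qquad n_1=ne^{-(\gamma_1+\epsilon')d},\qquad M=\big\lceil ne^{-(\gamma_0+k\gamma_1+(k+2)\epsilon')d}\big\rceil .$$
Note that $w\le M=o(\min(n_0,n_1))$.

*Centers and leaves.* Given $z$, choose disjoint sets $V_0$ and $V_1$ of $\lfloor ne^{-\sqrt d}\rfloor$ nodes each, with labels $a$ and $b$ respectively. For $\mathcal O$, choose them in different parts; this is possible except with probability $e^{-cn}$. Let $V=V_0\cup V_1$.

Call $i\in V_0$ a *center* if $x_i^V=\lfloor dx^*\rfloor/d$, and $j\in V_1$ a *leaf* if $x_j^V=\lfloor dy^*\rfloor/d$. By Lemma B.2 and Chernoff's inequality, there are at least $n_0$ centers and $n_1$ leaves, except with probability $2e^{-M}$.

*Stars.* The edges inside $V$ have not been used so far. Visit the centers in turn, and form a star whenever the current center has $k$ neighbors among the unused leaves. Stop at $2M$ stars. At least $n_1/2$ leaves are always unused, so each visit succeeds with conditional probability at least
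$$c(n_1\rho)^k\ge e^{-k(\gamma_1+\epsilon')d}.$$
Since $n_0e^{-k(\gamma_1+\epsilon')d}\ge Me^{\epsilon'd}/2$, we obtain $2M$ disjoint stars except with probability $e^{-M}$.

Call a node *spoiled* if it has degree above $d^2$ or more than $d^{3/4}$ neighbors in $V$. This has probability at most $(C/d)^{d^2}+(Cde^{-\sqrt d})^{d^{3/4}}\le e^{-cd^{5/4}}$. By (B.8), fewer than $M$ nodes are spoiled, except with probability $e^{-M}$. So at least $M$ stars have no spoiled node.

By part 2 of Lemma B.2, every edge of these stars has $\omega_{ij}(z)\ge e^{-\theta d-o(d)}$. A graph of maximum degree $k-1$ omits an edge of each star, and for $\mathcal O$ each star is an edge between the two parts. Hence, for all $Q$ simultaneously,
$$\omega_F(z)\ge Me^{-\theta d-o(d)}\ge w .$$

**Case 2: $\mathcal F$, $\mathcal S$ and $\mathcal B_{k_n}$.** For the first two families, let $F$ be the largest set allowed by (a). Here $|H|\le\eta_0nd$.

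For $\mathcal B_{k_n}$, merge the blocks into a bounded number of parts of size at most $\eta_0n/\max_{a,b}B_{ab}$. Let $F$ be the largest set allowed by (b), and let $H$ denote the edges of $G$ inside parts. For a fixed partition, $\mathbb E|H|\le\eta_0nd/2$. By Chernoff's inequality and a union bound over $e^{Cn}$ partitions, $|H|\le\eta_0nd$ for all of them, except with probability $e^{-n}$.

Let $\kappa_{a'}(x^a)=\mu$. The following three statements hold except with probability $Ce^{-n/d}$.

- Class $a$ spans at least $2\eta_0nd$ edges, by Chernoff's inequality.
- At most $n/d$ nodes are irregular, by (B.8) and Lemma B.2.
- Every set of at most $(1+2\eta_0)n/d$ nodes meets at most $n\sqrt d$ edges. The union bound here is $2^n(C/\sqrt d)^{n\sqrt d}$.

At most $2\eta_0n/d$ nodes have degree above $d^2$ in $H$. So $F$ contains at least $\eta_0nd-n\sqrt d\ge n$ edges between regular nodes of class $a$. By Assumption 1, $B_{aa}B_{a'a'}\ne B_{aa'}^2$. Part 4 of Lemma B.2 then gives $\omega_{ij}(z)\ge e^{-2\mu d-O(d^{7/8})}$ on each of these edges. Again $\omega_F(z)\ge w$ for all $Q$. ∎

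### B.4 Proofs of the theorems

**Proof of Theorem 1.** The output of the block rule lies in $\mathcal B_k\subset\mathcal D_k$, and for $k=1$ it also lies in $\mathcal O$. The output of the forest rule lies in all three families of the last row. A warm start exists by Remark 1. Lemmas B.5 and B.6 therefore give part (i) and the upper bound in part (ii).

For the lower bound, take $\epsilon$ and $w$ as in Lemma B.8. The sets $F(G,Q)$ do not depend on the labels, so the Nishimori identity gives
$$\mathbb E\,\Pi\Big(\sigma:\ \inf_{Q\in\mathcal Q}\omega_{F(G,Q)}(\sigma)<w\Big)\le Ce^{-w}.$$
By Markov's inequality, this posterior probability is at most $e^{-w/2}$ w.h.p. For all small $\epsilon$, Lemma B.7 now shows that w.h.p.
$$\sup_{Q\in\mathcal Q}\mathrm{BC}(Q,\Pi)\le e^{-w/4}+2d^7e^{-cw/d^7}\le\exp\{-ne^{-(E+2\epsilon)d}\}.\tag{B.9}$$
Since $\Pi$ is $\mathfrak G$-invariant, $\mathrm{BC}(\bar Q,\Pi)\le|\mathfrak G|^{1/2}\mathrm{BC}(Q,\Pi)$. The inequalities $\mathrm{KL}\ge-2\log\mathrm{BC}$ and $\mathrm{TV}\ge1-\mathrm{BC}$ complete the proof, because $\epsilon$ is arbitrarily small. ∎

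**Proof of Corollary 1.** Here $D_{12}$ is symmetric about $1/2$, so $D(1/2)=I$. Thus $E_1=2I$ and $E_2=3I$. Apply Theorem 1 and Pinsker's inequality to $\mathcal B_1$, $\mathcal O$ and $\mathcal B_2$. ∎

**Proof of Proposition 1.** A mixture of $m$ members with weights $\lambda_\ell$ has affinity with $\Pi$ at most
$$\sum_\ell\sqrt{\lambda_\ell}\,\mathrm{BC}(Q_\ell,\Pi)\le\sqrt m\,\sup_{Q\in\mathcal Q}\mathrm{BC}(Q,\Pi).$$
Apply (B.9) with its parameter smaller than $\epsilon/2$. The factor $\sqrt m$ is then absorbed, and the lower bounds follow as before. The upper bound is inherited from $\mathcal Q$. ∎

**Proof of Theorem 2.** The bound follows from Lemmas B.5 and B.6, which do not use Assumption 1. Each round of Step 1 takes $O(n+|G|)$ operations. Step 2 needs one sort or one graph search. Each round of Step 3 takes linear time, by enumeration within blocks or by the sum-product algorithm on the forest. ∎
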